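\documentclass[reqno,11pt]{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[On stability of the Wonham filter by linear comparison]
{On stability of the Wonham filter by linear comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exponential bound of Chigansky and Liptser,
\cite{CL}, for the Wonham filter of a finite Markov chain whose transition
intensities are all positive. It rests on one polynomial identity and on
the fact that a cooperative linear differential equation preserves
nonnegativity. The bound is obtained with the same rate, with prefactor $2$,
and for arbitrary initial distributions.
\end{abstract}
\maketitle

\section{Introduction}

In \cite{CL}, Chigansky and Liptser bounded, at every time and along almost
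every observation path, the error caused by starting the Wonham filter from a
wrong distribution. This note gives a simpler proof of their bound.

Let $X=(X_t)_{t\ge0}$ be a Markov chain on $\mathbb{S}=\{a_1,\ldots,a_d\}$,
$d\ge2$, with generator $\Lambda=(\lambda_{ij})$ and initial law $\nu$. It is
observed through
\[
Y_t=\int_0^t h(X_s)\,ds+\sigma W_t,
\]
where $\sigma\ne0$ and the Wiener process $W$ is independent of $X$. We
identify $h$ with the column of the real numbers $h_i=h(a_i)$ and write $^*$
for transposition. The Wonham filter \cite{W} started from a distribution
$\beta$ is the process $\pi^{\beta\nu}$, with values in the probability
vectors, which solves
\begin{equation}\label{wf}
d\pi_t=\Lambda^*\pi_t\,dt+\sigma^{-2}\big(\diag(\pi_t)-\pi_t\pi_t^*\big)h\,
(dY_t-h^*\pi_t\,dt),\qquad \pi_0=\beta.
\end{equation}
The choice $\beta=\nu$ gives the conditional law $\pi^\nu_t$ of $X_t$ given
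the observations up to time $t$. Put $\|v\|=\sum_i|v_i|$ and
\[
\gamma=2\min_{i\ne j}\sqrt{\lambda_{ij}\lambda_{ji}},
\]
and assume throughout that $\lambda_{ij}>0$ for all $i\ne j$.

Atar and Zeitouni \cite{AZ} showed that for any distributions
$\beta',\beta''$
\begin{equation}\label{rate}
\varlimsup_{t\to\infty}\frac1t\log\|\pi^{\beta'\nu}_t-\pi^{\beta''\nu}_t\|
\le-\gamma,\quad P\text{-a.s.}
\end{equation}
The main theorem of \cite{CL} (see also \cite[Theorem 4.3]{BCL}) states that,
if $\nu$ and $\beta$ have positive entries, then $P$-a.s.\ for all $t\ge0$
\begin{equation}\label{cl}
\|\pi^{\beta\nu}_t-\pi^\nu_t\|\le
d^2\max_j\frac{\beta_j}{\nu_j}\,\max_j\frac{\nu_j}{\beta_j}\;e^{-\gamma t}.
\end{equation}
The prefactor was reduced by van Handel \cite[Corollary 2.3.2]{vH}. Later
Cohen and Fausti \cite[Theorem 2.2]{CF1} proved the contraction
\begin{equation}\label{cf}
\tanh\frac{H(\pi^{\beta'\nu}_t,\pi^{\beta''\nu}_t)}4\le
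e^{-\gamma t}\tanh\frac{H(\beta',\beta'')}4
\end{equation}
for Hilbert's projective metric, which is given on positive vectors by
$H(p,q)=\log\max_i(p_i/q_i)-\log\min_i(p_i/q_i)$. Their argument has recently
been adapted to switching diffusions in \cite{Ch}.

The proof of \eqref{rate} in \cite{AZ} depends on Birkhoff's contraction
theorem. So does the earlier note of Birkhoff and Kotin \cite{BK}, where the
same rate is found for linear differential equations. The proofs in
\cite{CL} and \cite{CF1} instead follow the largest and smallest members of a
family of functions: smoothing probabilities in the first case, logarithmic
likelihood ratios in the second. This requires dividing by the entries of the
filter, differentiating a maximum whose location moves, and converting the
outcome to total variation by a separate estimate.

The proof below needs neither Birkhoff's theorem nor any of these steps.
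After the usual reduction of \eqref{wf} to a linear equation, we
differentiate one quadratic expression in two solutions and see that it stays
nonnegative. Summing over the indices gives the result.

\begin{theorem}\label{main}
Let $\lambda_{ij}>0$ for all $i\ne j$, and let $\nu,\beta',\beta''$ be
arbitrary distributions on $\mathbb{S}$. Then $P$-a.s., for all $t\ge0$,
\begin{equation}\label{bound}
\|\pi^{\beta'\nu}_t-\pi^{\beta''\nu}_t\|\le 2e^{-\gamma t}.
\end{equation}
\end{theorem}

Taking $\beta'=\beta$ and $\beta''=\nu$ gives \eqref{cl}, because $d^2\ge4$
and both maxima in \eqref{cl} are at least $1$. Equality holds in
\eqref{bound} when $d=2$, $\lambda_{12}=\lambda_{21}$, $h=0$ and
$\beta',\beta''$ are the two point masses.

The contribution is the proof, not the inequality: \eqref{bound} also follows
from \cite[Theorem 2.2]{CF1} and the estimate
$\|p-q\|\le2\tanh(H(p,q)/4)$ of \cite{CF2}. Several ingredients are known as
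well. Lemma \ref{lem-lin} is Clark's transformation \cite{C} and Lemma
\ref{lem-pos} is classical; both are proved here for completeness. Measuring
the distance between two filters by an exterior product goes back to
\cite{DZ} and \cite{AZ}. The inequality between arithmetic and geometric
means produces the rate in \cite{CL} and \cite{CF1} too, and Mierczy\'nski
\cite[Section 3]{M} applies it to the derivative of a product of two
coordinates in order to bound a top Lyapunov exponent from below. What we
have not seen elsewhere is the use of such products as a supersolution for
the exterior product, which is Lemma \ref{lem-key}. In Section \ref{sec-3}
the same lemma gives \eqref{cf} for positive initial distributions.

\section{Proof of Theorem \ref{main}}

Define the continuous random matrix $B(t)=(b_{ij}(t))$ by
\[
b_{ij}(t)=\lambda_{ji}\frac{L_j(t)}{L_i(t)},\qquad
L_i(t)=\exp\Big(\frac{h_iY_t}{\sigma^2}-\frac{h_i^2t}{2\sigma^2}\Big).
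\]
Whatever the path of $Y$ is,
\begin{equation}\label{b}
b_{ij}\ge0\quad\text{and}\quad
2\sqrt{b_{ij}b_{ji}}=2\sqrt{\lambda_{ij}\lambda_{ji}}\ge\gamma,
\qquad i\ne j.
\end{equation}
We work with the ordinary differential equation
\begin{equation}\label{ode}
\dot x=B(t)x.
\end{equation}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem-lin}
For each distribution $\beta$ there is a positive scalar process $N$ such
that, $P$-a.s., the vector with entries
$x_i(t)=N_t\pi^{\beta\nu}_t(i)/L_i(t)$ solves \eqref{ode} with $x(0)=\beta$.
\end{lemma}

\begin{proof}
Write $\pi=\pi^{\beta\nu}$ and $g=h^*\pi$, and set
\[
N_t=\exp\Big(\frac1{\sigma^2}\int_0^tg_s\,dY_s
-\frac1{2\sigma^2}\int_0^tg_s^2\,ds\Big),\qquad R_i=\frac N{L_i}.
\]
By \eqref{wf} and It\^o's formula, with $d\langle Y\rangle_t=\sigma^2dt$,
\begin{align*}
d\pi(i)&=(\Lambda^*\pi)_i\,dt+\sigma^{-2}\pi(i)(h_i-g)(dY-g\,dt),\\
dR_i&=-\sigma^{-2}R_i(h_i-g)(dY-h_i\,dt).
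\end{align*}
Hence the product $x_i=R_i\pi(i)$ satisfies
\[
dx_i=R_i(\Lambda^*\pi)_i\,dt
+\frac{x_i(h_i-g)}{\sigma^2}
\big[(dY-g\,dt)-(dY-h_i\,dt)-(h_i-g)\,dt\big].
\]
The square bracket vanishes, $R_i(\Lambda^*\pi)_i=\sum_jb_{ij}x_j$, and
$R_i(0)=1$.
\end{proof}

The rest of the argument is deterministic. Inequalities between vectors are
meant entrywise.

\begin{lemma}\label{lem-pos}
Let $\dot u=A(t)u+f(t)$ on $[0,\infty)$, with continuous $A$ and $f$. If the
off-diagonal entries of $A$ are nonnegative, $f\ge0$ and $u(0)\ge0$, then
$u(t)\ge0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Given $T$, choose $\kappa$ so that all entries of $A+\kappa I$ are
nonnegative on $[0,T]$. The function $v(t)=e^{\kappa t}u(t)$ solves
\[
v(t)=u(0)+\int_0^t\big[(A(s)+\kappa I)v(s)+e^{\kappa s}f(s)\big]\,ds.
\]
The Picard iterates for this equation, started from zero, are nonnegative on
$[0,T]$ and converge to $v$.
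\end{proof}

\begin{lemma}\label{lem-key}
Let $x,y$ solve \eqref{ode}, let $z=x+y$, and let $c\ge0$. If the
inequalities
\begin{equation}\label{key}
x_iy_j-y_ix_j\le c\,e^{-\gamma t}z_iz_j,\qquad i,j=1,\ldots,d,
\end{equation}
hold at $t=0$, then they hold for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $u_{ij}=ce^{-\gamma t}z_iz_j-x_iy_j+y_ix_j$. Since $x,y,z$ all solve
\eqref{ode}, the product rule gives
\[
\dot u_{ij}=\sum_kb_{ik}u_{kj}+\sum_kb_{jk}u_{ik}
-c\gamma e^{-\gamma t}z_iz_j.
\]
The diagonal entries are explicit: $u_{ii}=ce^{-\gamma t}z_i^2\ge0$.
Substituting them, we get for $i\ne j$
\begin{equation}\label{id}
\dot u_{ij}=\sum_{k\ne j}b_{ik}u_{kj}+\sum_{k\ne i}b_{jk}u_{ik}
+ce^{-\gamma t}\big(b_{ij}z_j^2+b_{ji}z_i^2-\gamma z_iz_j\big).
\end{equation}
This is a linear system for $(u_{ij})_{i\ne j}$, with the last term as the
forcing. By \eqref{b}, every unknown on the right other than $u_{ij}$ itself
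has a nonnegative coefficient. The forcing is nonnegative too, since
\[
b_{ij}z_j^2+b_{ji}z_i^2\ge2\sqrt{b_{ij}b_{ji}}\,|z_iz_j|\ge\gamma z_iz_j.
\]
Now apply Lemma \ref{lem-pos}.
\end{proof}

\subsection{The proof of (\ref{bound})}\label{sec-22}

Fix a sample point at which Lemma \ref{lem-lin} holds for both $\beta'$ and
$\beta''$. Fix $t\ge0$ and write $p=\pi^{\beta'\nu}_t$,
$q=\pi^{\beta''\nu}_t$. Divide each of the two solutions given by that lemma
by its own number $N_t$. As \eqref{ode} is linear, we obtain solutions $x,y$
with
\[
x(0)\ge0,\quad y(0)\ge0,\qquad L_i(t)x_i(t)=p_i,\quad L_i(t)y_i(t)=q_i.
\]
At time $0$ we have $x_iy_j-y_ix_j\le x_iy_j\le z_iz_j$, so Lemma
\ref{lem-key} applies with $c=1$. Multiplying \eqref{key} by $L_i(t)L_j(t)$
yields
\[
p_iq_j-q_ip_j\le e^{-\gamma t}(p_i+q_i)(p_j+q_j).
\]
Let $J=\{i:p_i>q_i\}$, $p_J=\sum_{i\in J}p_i$ and $q_J=\sum_{i\in J}q_i$.
Summing over $i\in J$ and $j\notin J$, we find
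\begin{align*}
\tfrac12\|p-q\|=p_J-q_J&=p_J(1-q_J)-q_J(1-p_J)\\
&\le e^{-\gamma t}(p_J+q_J)(2-p_J-q_J)\le e^{-\gamma t}.
\end{align*}
This proves Theorem \ref{main}, and with it \eqref{cl}. \qed

\section{The proofs of (\ref{rate}) and, for positive initial
distributions, (\ref{cf})}\label{sec-3}

{\bf 1.} To get \eqref{rate}, take logarithms in \eqref{bound}, with
$\log0=-\infty$, divide by $t$ and let $t\to\infty$. Distributions with zero
entries need no separate treatment.

\medskip
{\bf 2.} For positive vectors $x,y$, let $M$ and $m$ be the largest and the
smallest of the ratios $x_i/y_i$, and let $z=x+y$. Since
$(x_iy_j-y_ix_j)/(z_iz_j)=x_i/z_i-x_j/z_j$,
\begin{equation}\label{th}
\max_{i,j}\frac{x_iy_j-y_ix_j}{z_iz_j}=\frac{M-m}{(1+M)(1+m)}
\le\frac{M-m}{(\sqrt M+\sqrt m)^2}=\tanh\frac{H(x,y)}4.
\end{equation}
The two middle denominators differ by $(1-\sqrt{Mm})^2$, so equality holds if
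$Mm=1$.

Now let $\beta',\beta''$ have positive entries, fix $t$, and take the
solutions $x,y$ of Section \ref{sec-22}. They stay positive: Lemma
\ref{lem-pos} gives $x\ge0$, hence $\dot x_i\ge\lambda_{ii}x_i$, and likewise
for $y$. At each time $s$ the ratios $x_i(s)/y_i(s)$ and
$\pi^{\beta'\nu}_s(i)/\pi^{\beta''\nu}_s(i)$ differ by a factor independent
of $i$, so that
\[
H(x(s),y(s))=H(\pi^{\beta'\nu}_s,\pi^{\beta''\nu}_s).
\]
This remains true if $x$ is multiplied by a positive constant, which we
choose so that $Mm=1$ at time $t$. By \eqref{th} at time $0$, Lemma
\ref{lem-key} applies with $c=\tanh(H(\beta',\beta'')/4)$. By the equality
case of \eqref{th}, its conclusion at time $t$ is \eqref{cf}. \qed

\end{document}
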